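\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}[proposition]{Definition}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mQ}{\mathcal{Q}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\mY}{\mathcal{Y}}
\newcommand{\Rup}{\overline{R}}
\newcommand{\Pup}{\overline{P}}
\newcommand{\Plow}{\underline{P}}
\newcommand{\Hup}{\overline{H}_\ell}
\newcommand{\cobar}{\overline{\operatorname{co}}}
\newcommand{\score}{\operatorname{IP-Score}}
\newcommand{\maxent}{\operatorname{MaxEnt}}
\newcommand{\id}{\mathrm{id}}

\title{Maximum Entropy with Ties and the Exact Price of\\ Sub-Calibration for Imprecise Probabilities}
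\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much worse must decisions become if a forecast may never understate their expected cost, whichever of several distributions generates the data? Fr\"ohlich and Williamson showed that the maximum entropy forecast minimizes worst-case loss, provided that it recommends a unique action at every feature value. They also showed that this forecast can fail to be sub-calibrated, that is, it can underestimate its own loss. We strengthen their theorem in both respects. First, we remove the uniqueness condition. With $m$ distributions and losses in $[0,1]$, an arbitrarily small perturbation of the maximum entropy forecast is optimal up to $O(\min\{\tau,\sqrt{\alpha\tau\ln(1+\alpha m/\tau)}\})$, where $\tau$ bounds the total probability of the tied feature values and $\alpha$ the probability of each. This order is sharp for all parameter values. Second, for losses which depend on action and label, we determine exactly what sub-calibration costs. If the optimal score is $v$, then some sub-calibrated forecast has score at most
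\[
\Psi(v)=\min_{v\le u\le 1}\Bigl\{u+\frac{v(1-u)}{1-v}\ln\frac1u\Bigr\}\le v\Bigl(1+\ln\frac1v\Bigr),
\]
and for no $v\in(0,1)$ can $\Psi(v)$ be replaced by a smaller number.
\end{abstract}

\section{Introduction}
A forecast is used to choose an action, and also to anticipate the loss of that action. When data comes from one distribution, the conditional probability is ideal for both purposes. \citet{fw} studied what happens when data comes from a set of distributions, as in group distributionally robust optimization (DRO), and forecasts may themselves be sets of probabilities. Their central result (Proposition~2.10 there) builds on \citet{gd}. It says that conditioning a maximum entropy distribution gives an optimal forecast, as long as the resulting action recommendations are unique.

This result leaves two gaps. It says nothing in the presence of ties, although with finitely many actions ties are the typical case once two groups carry weight (Remark~\ref{rem:ties}). And the forecast it produces may underestimate its own loss (Proposition~3.5 there), with no indication of what a repair would cost.

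Our contributions close both gaps. In Section~\ref{sec:scores} we prove a maximum entropy principle with no uniqueness or positivity condition (Proposition~\ref{prop:maxent}). Its error term vanishes under the earlier hypotheses, and is of optimal order in general (Proposition~\ref{prop:maxentlower}). The same term measures the most that imprecise forecasts can gain over precise ones. In Section~\ref{sec:cal} we show that any forecast with score $v$ can be enlarged to a sub-calibrated forecast with score at most $\Psi(v)$ (Propositions~\ref{prop:enlarge} and~\ref{prop:upper}). We then show that $\Psi$ is exactly the best possible bound, even when there are no ties (Proposition~\ref{prop:lower}). Both statements extend to calibration with groups. For instance, if the optimal score is $0.01$, sub-calibration can force a score of about $0.056$, and never more.

We first fix some notation. An \textit{imprecise probability} (IP) on a finite set is a non-empty set $\mP$ of probability measures on it \citep{walley}. We write
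\[
\Rup_\mP(Z)=\sup_{P\in\mP}\E_P[Z],\qquad \Pup_\mP(B)=\sup_{P\in\mP}P(B),\qquad \Plow_\mP(B)=\inf_{P\in\mP}P(B).
\]
These quantities do not change when $\mP$ is replaced by its closed convex hull $\cobar(\mP)$. The indicator of an event $B$ is $\chi_B$.

\section{IP Scores and Maximum Entropy}
\label{sec:scores}
We work in the framework of \citet{fw}. The feature set $\mX$, the label set $\mY$ and the action set $\mA$ are finite. The \textit{data model} is an imprecise probability $\mP$ on $\Omega=\mX\times\mY$. The loss is a function $\ell:\mA\times\mX\times\mY\to[0,1]$, where the range is only a normalization. We call $\ell$ a \textit{label loss} if it does not depend on $x$, and then write $\ell_a(y)$ or $\ell(a,y)$.

A \textit{forecast} $\mQ$ assigns to each $x$ a non-empty subset $\mQ(x)$ of the simplex $\Delta(\mY)$. It is \textit{precise} if all these sets are singletons, and \textit{vacuous} if they all equal $\Delta(\mY)$. At $x$, it recommends an action $a_{\mQ(x)}$ minimizing $\Rup_{\mQ(x)}(\ell(a,x,\cdot))$, with ties broken by any fixed rule.\footnote{\citet{fw} also admit forecasts which put mass on feature values other than the observed one. Our forecasts are the special case which they use in their experiments and in their interpretation of calibration via entropy. Admitting the others leaves Propositions~\ref{prop:maxent}, \ref{prop:maxentlower} and~\ref{prop:upper} valid. Proposition~\ref{prop:lower} and Remark~\ref{rem:needed} concern forecasts as defined here.}

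\begin{definition}
The loss incurred by a forecast is $S_\mQ(x,y)=\ell(a_{\mQ(x)},x,y)$. Its IP score is $\score(\mQ)=\Rup_\mP(S_\mQ)$, and $\score^*=\min_\mQ\score(\mQ)$. The conditional entropy and the maximum entropy are
\[
H_\ell(P|X)=\min_{d:\mX\to\mA}\E_P[\ell(d(X),X,Y)],\qquad \maxent=\max_{P\in\cobar(\mP)}H_\ell(P|X).
\]
\end{definition}

\subsection{Precise Forecasts in the Presence of Ties}
Let $P^*$ attain the maximum entropy, and let $f^*(x)=P^*(\cdot|X=x)$ wherever this is defined. The \textit{tie set} $T$ of $P^*$ consists of those $x$ for which $P^*(X=x)=0$, or for which more than one action minimizes expected loss under $f^*(x)$. In this terminology, Proposition~2.10 of \citet{fw} states that
\begin{equation}
\label{eq:fw}
T=\emptyset\quad\Longrightarrow\quad \maxent=\score^*=\score(f^*).
\end{equation}

\begin{remark}
\label{rem:ties}
Suppose that $\mP=\{P_1,\dots,P_m\}$ and $T=\emptyset$. By~\eqref{eq:fw}, each $P_i$ with positive weight in $P^*$ has expected loss exactly $\maxent$ under $f^*$. There are only finitely many decision rules. So as soon as two groups have positive weight, the hypothesis of~\eqref{eq:fw} requires an exact numerical coincidence.
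\end{remark}

We replace the hypothesis by an error term. For $0<\alpha\le\tau\le1$ and $1\le m\le\infty$, put
\[
\gamma(\alpha,\tau,m)=\min\Bigl\{\tau,\ \sqrt{\alpha\tau\ln(1+\alpha m/\tau)}\Bigr\}.
\]

\begin{proposition}[Maximum entropy with ties]
\label{prop:maxent}
There is an absolute constant $C$ with the following property. Let $P^*$ be any maximum entropy probability, with tie set $T$. Suppose that $\cobar(\mP)$ has at most $m\le\infty$ extreme points, and that $0<\alpha\le\tau\le1$ satisfy
\[
\Pup_\mP(X=x)\le\alpha\quad\forall x\in T,\qquad \Pup_\mP(X\in T)\le\tau.
\]
Then for every $\varepsilon>0$ there is a precise forecast $f$ with
\[
\maxent\le\score^*\le\score(f)\le\maxent+C\,\gamma(\alpha,\tau,m).
\]
This forecast equals $f^*$ outside $T$, and is within total variation distance $\varepsilon$ of $f^*$ wherever $f^*$ is defined.
\end{proposition}
The proof is in Appendix~\ref{app:maxent}. If $T=\emptyset$, letting $\tau\to0$ recovers~\eqref{eq:fw}. The bound does not depend on the number of actions or labels. Moreover $\gamma\le\alpha\sqrt m$. Thus, for a fixed number of groups, the error is of the order of the probability of a single feature value, even if every feature value is tied.

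\subsection{The Value of Imprecision}
\citet[Proposition~2.7]{fw} gave an example in which an imprecise forecast scores better than every precise one. Proposition~\ref{prop:maxent} limits this advantage to $C\gamma$. Neither this limit nor the bound on $\score^*-\maxent$ can be improved by more than a constant factor.

\begin{proposition}[Sharpness]
\label{prop:maxentlower}
There is an absolute constant $c>0$ with the following property. For all $0<\alpha\le\tau\le1$ and all integers $m\ge2$, each of the statements below holds for some problem with binary labels and a label loss that satisfies the assumptions of Proposition~\ref{prop:maxent}.
\begin{enumerate}
\item $\score^*\ge\maxent+c\,\gamma(\alpha,\tau,m)$.
\item Every precise forecast $f$ has $\score(f)\ge\score^*+c\,\gamma(\alpha,\tau,m)$.
\end{enumerate}
\end{proposition}
The proof is in Appendix~\ref{app:maxentlower}.

\section{The Price of IP Calibration}
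\label{sec:cal}
We now ask that the forecast also account for the loss it causes. In this section $\ell$ is a label loss. Remark~\ref{rem:needed} shows why this is needed.

\subsection{Sub-Calibration}
A non-empty set $K\subseteq\Delta(\mY)$ recommends an action $a_K$, and assesses its loss by the imprecise entropy
\[
\Hup(K)=\min_{a\in\mA}\Rup_K(\ell_a)=\Rup_K(\ell_{a_K}).
\]
One may think of this as the premium for which the forecaster insures the recommended action.

\begin{definition}[{\citealp[Definitions~3.2 and~3.3]{fw}}]
Let $\mB$ be a partition of $\Omega$. A forecast $\mQ$ is $(\ell,\mB)$-sub-calibrated if
\[
\Rup_\mP\bigl(\chi_B\,(S_\mQ-\Hup(\mQ(X)))\bigr)\le0\qquad\forall B\in\mB,
\]
and $(\ell,\mB)$-calibrated if equality holds. The case $\mB=\{\Omega\}$ is called (sub-)calibration without groups.
\end{definition}

Imprecision is indispensable here. With a single feature value, binary labels, the $0$--$1$ loss and $\mP=\Delta(\mY)$, every forecast has score $1$, whereas a precise forecast charges at most $1/2$.

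\begin{remark}
\label{rem:costsensitive}
The example in which \citet{fw} show that $f^*$ fails to be sub-calibrated uses a cost-sensitive loss, $\ell(0,y)=(1-c)y$ and $\ell(1,y)=c(1-y)$ for $y\in\{0,1\}$. For these losses, some other optimal forecast is always calibrated without groups. Indeed, let $v=\score^*\le\min\{c,1-c\}$. In the case of equality, take the vacuous forecast. Otherwise start from an optimal forecast, and announce for $Y=1$ the interval $[0,v/(1-c)]$ where it recommends action $0$, and $[1-v/c,1]$ elsewhere. The actions are unchanged and every premium equals $v$.
\end{remark}

So that example leaves open whether optimality and calibration without groups can really be incompatible. The obstacle for general losses is that premiums cannot be set freely. Raising the premium requires changing the set $K$, and this may change the recommended action.

\subsection{Recalibration by Enlarging Forecasts}
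Define
\begin{equation}
\label{eq:psi}
\Psi(v)=\min_{v\le u\le1}\Bigl\{u+\frac{v(1-u)}{1-v}\ln\frac1u\Bigr\},\qquad 0<v<1,
\end{equation}
and set $\Psi(0)=0$ and $\Psi(v)=1$ for $v\ge1$. For $0<v<1$ and $L=\ln(1/v)$, we have $v<\Psi(v)<1$ and
\begin{equation}
\label{eq:asymp}
v(1+L)-\frac{v^2L^2}{1-v}\ \le\ \Psi(v)\ \le\ v(1+L).
\end{equation}
For the upper bound, take $u=v$. It follows that a minimizer has $u-v\le vL$. For the lower bound, write the objective as $u+v\ln(1/u)-\frac{v(u-v)}{1-v}\ln(1/u)$, and note that $u+v\ln(1/u)$ is increasing on $[v,1]$.

The key step is a pointwise inequality which controls premium and score together.

\begin{proposition}[Enlargement]
\label{prop:enlarge}
For every label loss and every $v\in(0,1)$, there exist a number $\mu\in[0,1]$ and a map $K\mapsto K^+\supseteq K$ on the non-empty subsets of $\Delta(\mY)$ such that
\begin{equation}
\label{eq:pointwise}
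\ell(a_{K^+},y)\le\min\{\Hup(K^+),\Psi(v)\}+\mu\,\bigl(\ell(a_K,y)-v\bigr)\qquad\forall K,\ \forall y\in\mY.
\end{equation}
\end{proposition}
The proof is in Appendix~\ref{app:enlarge}. The set $K^+$ is either $K$ itself or a set of the form $\{Q:\E_Q[\ell_{a_K}]\le t\}$, with $t$ found by a one-dimensional search. The map does not depend on the data model. It is essential that a single $\mu$ serves all $K$. The last term of~\eqref{eq:pointwise} then has non-positive mean under any distribution for which the original forecast has expected loss at most $v$.

\begin{proposition}[Upper bound on the price]
\label{prop:upper}
Let $\ell$ be a label loss, $\mP$ any data model and $\beta\in(0,1]$. There is a forecast $\mQ^+$ with
\[
\score(\mQ^+)\le\Psi(\score^*/\beta)
\]
that is $(\ell,\mB)$-sub-calibrated simultaneously for all partitions $\mB$ whose cells satisfy $\Plow_\mP(B)\ge\beta$. In particular, some forecast with score at most $\Psi(\score^*)$ is sub-calibrated without groups.
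\end{proposition}
\begin{proof}
Let $\mQ$ be a forecast with score at most $V$, and put $v=V/\beta$. If $v=0$, keep $\mQ$, whose loss vanishes almost surely under each $P\in\mP$. If $v\ge1$, take the vacuous forecast, whose loss never exceeds its premium. Otherwise let $\mQ^+(x)=\mQ(x)^+$. For $P\in\mP$ and $P(B)\ge\beta$, inequality~\eqref{eq:pointwise} and $S_\mQ\ge0$ give
\[
\E_P\bigl[\chi_B(S_{\mQ^+}-\Hup(\mQ^+(X)))\bigr]\le\mu\,\bigl(\E_P[S_\mQ]-vP(B)\bigr)\le\mu(V-v\beta)=0.
\]
Likewise, $\E_P[S_{\mQ^+}]\le\Psi(v)+\mu(V-v)\le\Psi(v)$. Now take $V=\score^*$.
\end{proof}

The proof applies to any starting forecast. Applied to the one from Proposition~\ref{prop:maxent}, it gives a sub-calibrated version of the maximum entropy principle: perturbing $f^*$ and then enlarging it yields the same sub-calibration guarantee, with score at most $\Psi((\maxent+C\gamma)/\beta)$.

\subsection{The Price is Exact}
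The function $\Psi$ is optimal for all forecasts, including those which are designed with full knowledge of the data model.

\begin{proposition}[Matching lower bound]
\label{prop:lower}
Let $v\in(0,1)$ and $M<\Psi(v)$, and let $\beta=1$ or $0<\beta\le1/2$. There exist a label loss, a data model and a partition $\mB$ with $\Plow_\mP(B)\ge\beta$ for all $B\in\mB$, such that:
\begin{enumerate}
\item some maximum entropy probability has an empty tie set, and $\score^*=\beta v$;
\item every $(\ell,\mB)$-sub-calibrated forecast has IP score at least $M$.
\end{enumerate}
\end{proposition}
The proof is in Appendix~\ref{app:lower}. For $\beta>1/2$ the only eligible partition is $\{\Omega\}$, so the omitted values of $\beta$ reduce to $\beta=1$. Together, Propositions~\ref{prop:upper} and~\ref{prop:lower} show that for sub-calibration without groups,
\[
\sup_{(\ell,\mP):\ \score^*=v}\ \ \min_{\mQ\text{ sub-calibrated}}\score(\mQ)=\Psi(v)\qquad\forall v\in(0,1).
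\]
By~\eqref{eq:asymp}, the worst ratio to the optimal score is $1+\ln(1/v)-o(1)$ as $v\to0$. This asymptotic ratio already occurs with two feature values and two labels (Remark~\ref{rem:binary}).

\begin{remark}[The assumptions are needed]
\label{rem:needed}
Let $\mX=\mY=\{0,1\}$ and $\mP=\{P:P(Y\ne X)\le v\}$. The agent may guess the label under the $0$--$1$ loss, or abstain at cost $M\in(0,1)$. Then $\score^*\le v$, and no premium exceeds $M$. A forecast with score below $M$ must recommend the guess $x$ at each $x$. Under $(1-v)\delta_{(0,0)}+v\delta_{(1,0)}$, it therefore has a deficit of at least $v(1-M)>0$ on the event $\{X=1\}$. Hence sub-calibration for the partition induced by features, or by actions, can force a score near $1$ for arbitrarily small $v>0$. If the loss is redefined to be zero at $x=0$, the same distribution violates sub-calibration without groups. So Proposition~\ref{prop:upper} has no non-trivial analogue for arbitrarily rare groups, or for losses which depend on the features.
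\end{remark}

\section{Related Work}
The duality between maximum entropy and worst-case loss is due to \citet{gd}, who allow randomized actions. After \citet{fw}, it was used by \citet{verma} for convex proper losses, and by \citet{bailie} for property elicitation. The sufficient condition of the latter again requires a unique Bayes action. Proposition~\ref{prop:maxent} covers deterministic actions with neither convexity nor uniqueness. \citet{singh} use randomization to obtain strictly proper IP scoring rules, which is a different question.

Removing randomization is a classical topic for atomless distributions \citep{dww}. Closest to Section~\ref{sec:scores} is the work of \citet{lmz} on binary classification under several distributions. They prove computational hardness by a reduction from discrepancy minimization, and we adapt their paired distributions in Appendix~\ref{app:maxentlower}. Their algorithm rounds independently and uses Hoeffding's inequality. In our setting that method gives an error of order $\sqrt{\alpha\tau\ln m}$. For fixed $m$ and $\tau$ this is of order $\sqrt\alpha$, whereas the true order is $\alpha$. Our rounding tools come from discrepancy theory \citep{spencer,lsv,lm}. Rounding digit by digit is the method of \citet{lsv}, and a version for several actions which preserves supports appears in \citet{gao}.

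For calibration, \citet{verma} bound the calibration error of the optimal precise predictor under each distribution, and describe a trade-off between calibration and refinement. We instead impose sub-calibration and determine the score that must be given up. \citet{gh} study calibration and time consistency of rules for updating sets of probabilities. Under a single distribution, the accuracy of a predictor's own loss estimate is studied by \citet{zhao} and \citet{gollakota}. We know of no earlier result that determines the worst-case price of sub-calibration, even up to a constant factor. The integration step in Appendix~\ref{app:enlarge} and the logarithmic curves in Appendix~\ref{app:lower} parallel the use of equal-revenue distributions in pricing \citep[e.g.][]{neeman}.

\section{Discussion}
Our results separate two roles of imprecision in forecasts. For the score alone it matters little, provided that single feature values have small probability. For sub-calibration it is needed. The two goals can then conflict, but without groups the conflict costs at most a logarithmic factor in score.

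Several questions remain. The constants in Section~\ref{sec:scores} are not optimized. Proposition~\ref{prop:lower} applies in particular to exactly calibrated forecasts, but Proposition~\ref{prop:upper} guarantees only sub-calibration, and we do not know the price of exact equality. Finally, $\Psi$ is a worst case over losses. Remark~\ref{rem:costsensitive} shows that particular losses can be much cheaper, and it would be useful to characterize those for which sub-calibration is free.

\begin{thebibliography}{99}
\bibitem[Bailie and Derr(2025)]{bailie} J. Bailie and R. Derr. Property elicitation on imprecise probabilities. arXiv:2507.05857, 2025.
\bibitem[Bansal et~al.(2022)]{blv} N. Bansal, A. Laddha and S. Vempala. A unified approach to discrepancy minimization. In \emph{APPROX/RANDOM}, 2022.
\bibitem[Dvoretzky et~al.(1951)]{dww} A. Dvoretzky, A. Wald and J. Wolfowitz. Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. \emph{Annals of Mathematical Statistics}, 22:1--21, 1951.
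\bibitem[Fr\"ohlich and Williamson(2024)]{fw} C. Fr\"ohlich and R. C. Williamson. Scoring rules and calibration for imprecise probabilities. arXiv:2410.23001, 2024.
\bibitem[Gao and Qian(2026)]{gao} P. Gao and J. Qian. A minimax optimal leave one out bound for bounded losses. arXiv:2611.31972, 2026.
\bibitem[Gollakota et~al.(2025)]{gollakota} A. Gollakota, P. Gopalan, A. Karan, C. Peale and U. Wieder. When does a predictor know its own loss? arXiv:2502.20375, 2025.
\bibitem[Gr\"unwald and Dawid(2004)]{gd} P. D. Gr\"unwald and A. P. Dawid. Game theory, maximum entropy, minimum discrepancy and robust Bayesian decision theory. \emph{Annals of Statistics}, 32:1367--1433, 2004.
\bibitem[Gr\"unwald and Halpern(2011)]{gh} P. D. Gr\"unwald and J. Y. Halpern. Making decisions using sets of probabilities: updating, time consistency, and calibration. \emph{Journal of Artificial Intelligence Research}, 42:393--426, 2011.
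\bibitem[Larsen et~al.(2024)]{lmz} K. G. Larsen, O. Montasser and N. Zhivotovskiy. Derandomizing multi-distribution learning. arXiv:2409.17567, 2024.
\bibitem[Levy et~al.(2017)]{lrr} A. Levy, H. Ramadas and T. Rothvoss. Deterministic discrepancy minimization via the multiplicative weight update method. In \emph{IPCO}, 2017.
\bibitem[Lov\'asz et~al.(1986)]{lsv} L. Lov\'asz, J. Spencer and K. Vesztergombi. Discrepancy of set-systems and matrices. \emph{European Journal of Combinatorics}, 7:151--160, 1986.
\bibitem[Lovett and Meka(2015)]{lm} S. Lovett and R. Meka. Constructive discrepancy minimization by walking on the edges. \emph{SIAM Journal on Computing}, 44:1573--1582, 2015.
\bibitem[Matou\v{s}ek(1999)]{matousek} J. Matou\v{s}ek. \emph{Geometric Discrepancy}. Springer, 1999.
\bibitem[Neeman(2003)]{neeman} Z. Neeman. The effectiveness of English auctions. \emph{Games and Economic Behavior}, 43:214--238, 2003.
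\bibitem[Singh et~al.(2025)]{singh} A. Singh, S. L. Chau and K. Muandet. Truthful elicitation of imprecise forecasts. arXiv:2503.16395, 2025.
\bibitem[Spencer(1985)]{spencer} J. Spencer. Six standard deviations suffice. \emph{Transactions of the AMS}, 289:679--706, 1985.
\bibitem[Verma et~al.(2024)]{verma} R. Verma, V. Fischer and E. Nalisnick. On calibration in multi-distribution learning. arXiv:2412.14142, 2024.
\bibitem[Walley(1991)]{walley} P. Walley. \emph{Statistical Reasoning with Imprecise Probabilities}. Chapman and Hall, 1991.
\bibitem[Zhao et~al.(2021)]{zhao} S. Zhao, M. P. Kim, R. Sahoo, T. Ma and S. Ermon. Calibrating predictions to decisions: a novel approach to multi-class calibration. In \emph{NeurIPS}, 2021.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{A Discrepancy Lemma}
We use the following standard form of the theorem of \citet{spencer}. It follows by combining that theorem with the rounding theorem of \citet{lsv}, or by iterating the partial coloring lemma of \citet{lm}. Call a coordinate \textit{fractional} if it lies in $(-1,1)$.

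\begin{lemma}[known]
\label{lem:spencer}
There is an absolute constant $C_0$ such that, if $W\in[-1,1]^{m\times N}$ and $z\in[-1,1]^N$ has at most $r$ fractional coordinates, where $0<r\le m$, then some $s\in\{-1,1\}^N$ satisfies $\|W(s-z)\|_\infty\le C_0\sqrt{r\ln(em/r)}$.
\end{lemma}

We need a bound in terms of row sums. Bounds of this kind are familiar for set systems \citep[see][Chapter~4]{matousek}, and we claim no novelty for the next lemma. Its proof uses a potential in the style of \citet{lrr} and \citet{blv}.

\begin{lemma}
\label{lem:disc}
There is an absolute constant $C_1$ such that, if $n\ge1$ and every row of $W\in[-1,1]^{m\times N}$ has $1$-norm at most $n$, then some $s\in\{-1,1\}^N$ satisfies $\|Ws\|_\infty\le C_1\sqrt{n\ln(1+m/n)}$.
\end{lemma}
\begin{proof}
We may assume that no column is zero. Suppose first that $m\le4n$. A vertex of $\{z\in[-1,1]^N:Wz=0\}$ has at most $m$ fractional coordinates. Lemma~\ref{lem:spencer} gives $\|Ws\|_\infty\le C_0\sqrt m$, and $m\le3n\ln(1+m/n)$ in this range.

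Now let $m>4n$ and $\xi=\ln(2m/n)\le2\ln(1+m/n)$. If $\xi\ge n$, any sign vector has $\|Ws\|_\infty\le n\le\sqrt{n\xi}$. Otherwise put $\theta=\frac18\sqrt{\xi/n}\le\frac18$ and $\Lambda=4\theta^2n+\xi$. Let $w_1,\dots,w_{2m}$ be the rows of $W$ and their negatives, and define
\[
E_i(z)=\theta\langle w_i,z\rangle+4\theta^2\sum_jw_{ij}^2(1-z_j^2),\qquad \Phi(z)=\sum_{i=1}^{2m}e^{E_i(z)}.
\]
The compact set
\[
\mathcal C=\{z\in[-1,1]^N:\ E_i(z)\le\Lambda\ \forall i,\quad \Phi(z)\le ne^\Lambda\}
\]
contains $0$, because $E_i(0)\le4\theta^2n$. Let $z$ maximize the Euclidean norm on $\mathcal C$, and let $r$ be its number of fractional coordinates. Call $i$ \textit{tight} if $E_i(z)=\Lambda$. At most $n$ indices are tight.

We claim that $r\le2n+2$. Suppose not, and restrict all derivatives to the fractional coordinates. The Hessian of $\Phi$ at $z$ is $G-8D$, where
\[
G=\sum_ie^{E_i}\nabla E_i\nabla E_i^\top,\qquad D=\operatorname{diag}\Bigl(\theta^2\sum_ie^{E_i}w_{ij}^2\Bigr)_j.
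\]
Since $|\partial_jE_i|\le\theta|w_{ij}|(1+8\theta)\le2\theta|w_{ij}|$, the positive semidefinite matrix $D^{-1/2}GD^{-1/2}$ has trace at most $4r$. At most $r/2$ of its eigenvalues are therefore $8$ or more. So the Hessian is negative definite on a subspace of dimension at least $r/2>n+1$. This subspace contains a vector $d\ne0$ orthogonal to $\nabla\Phi$ and to $\nabla E_i$ for all tight $i$.

Along the line through $z$ in direction $d$, the function $\Phi$ has a local maximum at $z$. So does each tight $E_i$, by concavity. Hence $z\pm\varepsilon d\in\mathcal C$ for small $\varepsilon>0$. One of these two points has larger norm than $z$, a contradiction.

Thus $r\le2n+2\le4n<m$. Also $\|Wz\|_\infty\le\Lambda/\theta\le9\sqrt{n\xi}$. By Lemma~\ref{lem:spencer}, rounding $z$ adds at most $C_0\sqrt{4n\ln(em/(4n))}\le2C_0\sqrt{n\xi}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:maxent}}
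\label{app:maxent}
\begin{proof}
Every forecast has $\score(\mQ)\ge\E_{P^*}[S_\mQ]\ge\maxent$. It remains to construct $f$, and we may assume $\varepsilon<1$.

\textit{Step 1: a randomized rule.} For a randomized decision rule $\pi(a|x)$, write
\[
R_P(\pi)=\E_P\Bigl[\sum_a\pi(a|X)\ell(a,X,Y)\Bigr].
\]
By the minimax theorem, some $\pi$ satisfies $R_P(\pi)\le\maxent$ for all $P\in\cobar(\mP)$. Consider the polyhedra
\[
U_x=\operatorname{co}\{\ell(a,x,\cdot):a\in\mA\}+[0,\infty)^\mY.
\]
Each point of $U_x$ is coordinatewise at least some convex combination of vertices of $U_x$, and each vertex is the loss vector of an action. We may therefore assume that $\pi(\cdot|x)$ uses only actions whose loss vectors are vertices of $U_x$. Since $R_{P^*}(\pi)\le H_\ell(P^*|X)$, these actions minimize expected loss under $f^*(x)$ whenever $P^*(X=x)>0$. In particular, outside $T$ the rule $\pi$ is deterministic and follows $f^*$.

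\textit{Step 2: from rules to forecasts.} Call a deterministic rule $d$ \textit{compatible} if $\pi(d(x)|x)>0$ for all $x$. For such a rule, the vertex $\ell(d(x),x,\cdot)$ is the unique minimizer over $U_x$ of some non-zero linear functional $q_x$. This functional is bounded below on $U_x$, so it is non-negative and can be normalized to lie in $\Delta(\mY)$. Put $f(x)=f^*(x)$ outside $T$. On $T$, put $f(x)=(1-\varepsilon)f^*(x)+\varepsilon q_x$ if $f^*(x)$ is defined, and $f(x)=q_x$ otherwise. Every action minimizing expected loss under $f(x)$ has the same loss vector as $d(x)$. Thus $\score(f)=\sup_{P\in\mP}R_P(d)$, however ties are broken.

Any compatible rule agrees with $\pi$ outside $T$, so its score is at most $\maxent+\tau$. This settles the case $m=\infty$.

\textit{Step 3: rounding.} Let $\cobar(\mP)=\operatorname{co}\{P_1,\dots,P_m\}$ and $n=\tau/\alpha$. Choose rules $\pi_J\to\pi$ whose probabilities are multiples of $2^{-J}$ and whose supports lie within those of $\pi$. We round $\pi_J$ in stages $j=J,\dots,1$.

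At the start of stage $j$, all probabilities are multiples of $2^{-j}$. For each $x\in T$, an even number of actions have a probability which is an odd multiple of $2^{-j}$. Split these actions into pairs $(a,b)$. There are at most $2^{j-1}$ pairs for each $x$. Form a matrix $W$ with one column for each resulting triple $(x,a,b)$, and entries
\[
W_{i,(x,a,b)}=\alpha^{-1}\,\E_{P_i}\bigl[\chi_{X=x}\,(\ell(a,x,Y)-\ell(b,x,Y))\bigr].
\]
Each entry is at most $P_i(X=x)/\alpha\le1$ in absolute value, so each row has $1$-norm at most $2^{j-1}n$. Take signs $s$ from Lemma~\ref{lem:disc}. For each triple, move mass $2^{-j}$ from $b$ to $a$ if its sign is $+1$, and from $a$ to $b$ otherwise. The new probabilities are non-negative multiples of $2^{-(j-1)}$, and no support has grown. The risk under $P_i$ changes by at most
\[
2^{-j}\alpha\|Ws\|_\infty\le C_1\,2^{-j/2}\,\alpha\sqrt{n\ln(1+m/n)}.
\]
Summing over the stages gives a compatible rule $d_J$ with
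\[
R_{P_i}(d_J)\le R_{P_i}(\pi_J)+3C_1\sqrt{\alpha\tau\ln(1+\alpha m/\tau)}\qquad\forall i.
\]
There are finitely many deterministic rules, so one of them equals $d_J$ for infinitely many $J$. Let $J\to\infty$ along these values and apply Step~2.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:maxentlower}}
\label{app:maxentlower}
\begin{proof}
Put $n=\tau/\alpha$ and $k=\lfloor m/2\rfloor\ge m/3$. We first use two standard constructions to find $1\le N\le n$ and $W\in\{-1,1\}^{k\times N}$ with
\begin{equation}
\label{eq:disclower}
\|Ws\|_\infty\ge c_1\min\{n,\sqrt{n\ln(1+k/n)}\}\qquad\forall s\in\{-1,1\}^N,
\end{equation}
where $c_1>0$ is absolute.

If $k<11n$, let $N$ be the largest power of two not exceeding $\min\{k,n\}$. Take a Hadamard matrix of order $N$, and repeat rows until there are $k$. Orthogonality gives $\|Ws\|_\infty\ge\sqrt N\ge\sqrt{k/22}$. This suffices because $k\ge n\ln(1+k/n)$.

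If $k\ge11n$, let $N=\lfloor n\rfloor$ and $q=\min\{N,\lfloor\log_{11}(k/N)\rfloor\}\ge1$, and choose $W$ uniformly at random. By the Paley--Zygmund inequality and symmetry, a sum of $b$ independent uniform signs is at least $\sqrt b/2$ with probability at least $3/32>1/11$. Split the columns into $q$ blocks, each of size at least $N/(2q)$. For fixed $s$, each row then satisfies $(Ws)_i\ge\sqrt{qN/8}$ with probability at least $11^{-q}$. The probability that some $s$ has no such row is at most $2^N\exp(-k11^{-q})\le(2/e)^N<1$. This proves~\eqref{eq:disclower}.

Now let $\mX=\{0,\dots,N\}$ and $\mY=\mA=\{-1,1\}$, with the $0$--$1$ loss. The data model consists of the $2k$ probabilities $P_i^\pm$ which put mass $\alpha$ on $(x,\pm W_{ix})$ for $x=1,\dots,N$, and the remaining mass on $(0,1)$. We omit the feature value $0$ if $N\alpha=1$. Every mixture has conditional entropy at most $N\alpha/2$. The uniform mixture attains this value and has tie set $\{1,\dots,N\}$, so the assumptions of Proposition~\ref{prop:maxent} hold. A forecast recommending $s_x$ at $x$ has score at least
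\[
\frac{N\alpha}2+\frac\alpha2\|Ws\|_\infty\ge\maxent+2c\,\gamma(\alpha,\tau,m),
\]
for a sufficiently small absolute $c\in(0,1/2)$. This proves the first statement.

For the second, add an action with constant loss $1/2+c\gamma<1$. No precise forecast recommends it. Hence the maximum entropy, the tie set and the lower bound for precise forecasts are unchanged. The set $\Delta(\mY)$ does recommend it. Announcing $\Delta(\mY)$ on the tie set, and the correct label at $0$, gives $\score^*\le\maxent+c\gamma$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:enlarge}}
\label{app:enlarge}
\begin{proof}
If $\Hup(\Delta(\mY))\le\Psi(v)$, take $\mu=0$ and $K^+=\Delta(\mY)$ for all $K$. Then~\eqref{eq:pointwise} holds, since $\max_y\ell(a_{K^+},y)=\Hup(K^+)$.

Assume from now on that $\Hup(\Delta(\mY))>\Psi(v)$. Let $u$ attain the minimum in~\eqref{eq:psi}. We have $u<1$ because $\Psi(v)<1$. Put $\mu=(1-u)/(1-v)\in(0,1]$, so that
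\[
\Psi(v)=u+\mu v\ln(1/u)>u.
\]
Checking the endpoints $z=0$ and $z=1$ shows that
\begin{equation}
\label{eq:lines}
0\le\kappa\le1,\quad u\le t\le1,\quad \kappa t\ge\mu v\qquad\Longrightarrow\qquad \kappa(z-t)\le\mu(z-v)\quad\forall z\in[0,1].
\end{equation}
Fix $K$, and write $a=a_K$ and $h=\Hup(K)$.

\textit{Case $h\ge u$.} Take $K^+=K$. By~\eqref{eq:lines} with $\kappa=1$ and $t=u$, we have $\ell_a\le u+\mu(\ell_a-v)$. As $u\le\min\{h,\Psi(v)\}$, this gives~\eqref{eq:pointwise}.

\textit{Case $h<u$.} For $\min_y\ell_a(y)\le t\le1$ and $b\in\mA$, define
\[
K_t=\{Q\in\Delta(\mY):\E_Q[\ell_a]\le t\},\qquad g_b(t)=\Rup_{K_t}(\ell_b),\qquad \varphi(t)=\Hup(K_t)=\min_bg_b(t).
\]
Each $g_b$ is the value of a linear maximization problem as a function of a constraint level. It is therefore continuous, piecewise linear, non-decreasing and concave, and the same holds for $\varphi$. Moreover $\varphi(t)\le g_a(t)\le t$. Since $K\subseteq K_h$, we get $\varphi(h)=h$. Finally, $K_1=\Delta(\mY)$ gives $\varphi(1)>\Psi(v)>u\ge\varphi(u)$.

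Choose $t_1\in(u,1)$ with $\varphi(t_1)=\Psi(v)$. If $\varphi'(t)\le\mu v/t$ held at all points of differentiability in $(u,t_1)$, integration would give
\[
\varphi(t_1)\le u+\mu v\ln(t_1/u)<\Psi(v),
\]
which is false. So there is a point of differentiability $t\in(u,t_1)$ whose slope $\kappa=\varphi'(t)$ satisfies $\kappa t>\mu v$. By concavity,
\[
\kappa\le\frac{\varphi(t)-\varphi(h)}{t-h}\le1.
\]
Set $K^+=K_t\supseteq K$, and let $b=a_{K^+}$. Then $g_b\ge\varphi$, with equality at $t$. Any supergradient of $g_b$ at the interior point $t$ is thus a supergradient of $\varphi$ there, and so equals $\kappa$. The point mass at $y$ belongs to $K_{\ell_a(y)}$. Using~\eqref{eq:lines}, we conclude that
\[
\ell_b(y)\le g_b(\ell_a(y))\le\varphi(t)+\kappa(\ell_a(y)-t)\le\varphi(t)+\mu(\ell_a(y)-v).
\]
Since $\varphi(t)=\Hup(K^+)$ and $\varphi(t)\le\varphi(t_1)=\Psi(v)$, this is~\eqref{eq:pointwise}.
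\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}
\label{app:lower}
We construct a problem in which the agent guesses a label, either outright or with some degree of hedging. A low score forces an outright guess at the last feature value. An outright guess at one feature value creates a deficit which no hedged guess at the preceding value can cover. This propagates to the first feature value, where the outright guess cannot cover its own deficit.

\begin{proof}
We may assume $v<M<\Psi(v)$. Write $\sigma(u)=v(1-u)/(1-v)$, a decreasing function with $\sigma(v)=v$.

\textit{Step 1: thresholds.} We choose $0<u_1<v<u_2<\dots<u_n=M$ such that
\begin{equation}
\label{eq:grid}
\sigma(u_2)<u_1,\qquad u_j+\sigma(u_{j+1})\ln(1/u_j)>M\quad\forall j<n.
\end{equation}
To do so, note that $u+\sigma(u)\ln(1/u)\ge\Psi(v)>M$ on $[v,M]$. By uniform continuity, any sufficiently fine grid from $u_1=v$ to $u_n=M$ satisfies~\eqref{eq:grid}. Take such a grid with $n$ so large that $M(1-\frac1{n-1})>v$. Then lower $u_1$ slightly, keeping the strict inequalities.

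\textit{Step 2: the loss.} Put $s_j=(M-u_j)/\ln(1/u_j)$. By~\eqref{eq:grid}, we have $0<s_j<\sigma(u_{j+1})<u_j$ for $j<n$. For each $j<n$, choose a finite geometric grid from $u_j$ to $1$ whose ratio $\rho_j>1$ satisfies $\rho_js_j<\sigma(u_{j+1})$. Define $\psi_j(t)=t$ on $[0,u_j]$. On $[u_j,1]$, let $\psi_j$ be the linear interpolation of $M+s_j\ln t$ on this grid. The two definitions agree at $u_j$. Finally, put $\psi_n(t)=\min\{t,M\}$.

On a grid interval $[t_0,\rho_jt_0]$, the slope $\kappa$ of $\psi_j$ is at most $s_j/t_0<1$. Hence every $\psi_j$ is concave and non-decreasing, with $\psi_j(0)=0$, $\psi_j(1)=M$ and $Mt\le\psi_j(t)\le t$. Also, for $j<n$,
\begin{equation}
\label{eq:small}
\kappa t\le\rho_js_j<\sigma(u_{j+1})\qquad\text{on each linear piece of $\psi_j$ other than the first.}
\end{equation}
Extend each linear piece of $\psi_j$ to an affine function $\lambda$. The first piece gives the identity $\id$. We have $\lambda\ge\psi_j$ on $[0,1]$, with equality exactly on the piece of $\lambda$. Since the slope lies in $[0,1]$ and $\psi_j(t)\le t$, we get $0\le\lambda(0)\le\lambda(1)\le1$ and $\lambda(1)\ge M$.

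Let $\mY=\{1,\dots,n\}$. The actions are the pairs $(j,\lambda)$, where $\lambda$ comes from a piece of $\psi_j$, and
\[
\ell((j,\lambda),y)=\begin{cases}\lambda(0)&y=j,\\ \lambda(1)&y\ne j.\end{cases}
\]
Under a set $K\subseteq\Delta(\mY)$, this action has upper expected loss $\lambda(t)$, where $t=\Pup_K(Y\ne j)$. So if $K$ recommends $(j,\lambda)$, then $t$ lies in the piece of $\lambda$, and $\Hup(K)=\lambda(t)$.

\textit{Step 3: the data model.} Let $g=1$ if $\beta=1$, and $g=2$ otherwise. The feature is a pair $X=(I,J)\in\{1,\dots,g\}\times\{1,\dots,n\}$. The partition $\mB$ has cells $B_i=\{I=i\}$, and
\[
\mP=\{P:\ P(B_i)\ge\beta\ \ \forall i,\quad P(Y\ne J)\le\beta v\}.
\]

\textit{Step 4: the optimal score.} Pick $t^*$ with $v<t^*<\min\{u_2,M(1-\frac1{n-1})\}$, and define $P^*\in\mP$ as follows. The index $I$ is uniform and independent of $(J,Y)$. With probability $1-\beta v/t^*$ we have $J=Y=1$. Otherwise $J$ is uniform on $\{2,\dots,n\}$, and $Y$ equals $J$ with probability $1-t^*$ and is uniform on the other labels with probability $t^*$.

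Given $J=j$, the action $(j,\id)$ has expected loss $0$ if $j=1$, and $t^*$ if $j\ge2$. This number is below $u_j$, so every other action $(j,\lambda)$ is strictly worse. An action $(j',\lambda)$ with $j'\ne j$ has expected loss at least $\psi_{j'}(1-\frac1{n-1})\ge M(1-\frac1{n-1})>t^*$. Thus $P^*(\cdot|X)$ uniquely recommends $(J,\id)$, whose loss is $\chi_{Y\ne J}$. Both $H_\ell(P^*|X)$ and the IP score of this forecast equal $\beta v$. As $\maxent\le\score^*$, the probability $P^*$ maximizes entropy, and the first statement follows.

\textit{Step 5: sub-calibrated forecasts.} Let $\mQ$ be $(\ell,\mB)$-sub-calibrated. We claim that each cell $B_i$ contains a point with $Y=J$ at which $S_\mQ\ge M$. The uniform distribution on these $g$ points belongs to $\mP$, so the claim gives $\score(\mQ)\ge M$.

Suppose the claim fails for $B_i$. A wrong guess costs at least $M$, so $\mQ(i,j)$ recommends an action of the form $(j,\lambda_j)$ for every $j$. Moreover $\lambda_n=\id$, since the only other piece of $\psi_n$ is the constant $M$. Let $\kappa_j$ be the slope of $\lambda_j$, and let $t_j=\Pup_{\mQ(i,j)}(Y\ne j)$. At the feature value $(i,j)$, loss minus premium equals $-\kappa_jt_j$ if $Y=j$, and $\kappa_j(1-t_j)$ otherwise.

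Given $j$ and $j'$, put mass $\beta(1-v)$ on the point $((i,j),j)$, and mass $\beta v$ on a point $((i,j'),y)$ with $y\ne j'$. If $\beta<1$, put the remaining mass on a point with $Y=J$ in the other cell. This distribution belongs to $\mP$. Sub-calibration on $B_i$ therefore gives
\begin{equation}
\label{eq:cover}
(1-v)\,\kappa_jt_j\ge v\,\kappa_{j'}(1-t_{j'})\qquad\forall j,j'.
\end{equation}
Suppose that $\lambda_{j+1}=\id$. Then $\kappa_{j+1}=1$ and $t_{j+1}\le u_{j+1}$, so~\eqref{eq:cover} yields $\kappa_jt_j\ge\sigma(u_{j+1})$. By~\eqref{eq:small}, this forces $\lambda_j=\id$. Downward induction from $n$ gives $\lambda_1=\id$, and so $t_1\le u_1<v$. But~\eqref{eq:cover} with $j=j'=1$ reads $(1-v)t_1\ge v(1-t_1)$, that is, $t_1\ge v$. This contradiction proves the claim.
\end{proof}

\begin{remark}[Binary problems]
\label{rem:binary}
Let $\beta=1$ and $L=\ln(1/v)$. Condition~\eqref{eq:grid} can be met with $n=2$, $u_2=M$ and $u_1$ slightly below $v$ whenever
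\[
v<M<\frac{v(1-v+L)}{1-v+vL}=v(1+L)-O(v^2L^2).
\]
Steps~2, 3 and~5 do not use that $n$ is large, and forecasting the point mass at $J$ shows that $\score^*\le v$. Thus the ratio $1+\ln(1/v)-o(1)$ already occurs with $|\mX|=|\mY|=2$.
\end{remark}

\end{document}
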